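# How Random Must the Hash Functions Be to Get Differential Privacy for Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (USENIX Security 2021) estimate the size of a distributed set from $m$ Flajolet–Martin (FM) sketches with secret, independently chosen hash functions. Secure computation reveals only the sum of the $m$ estimators. For large enough sets, this sum is $(\varepsilon,\delta)$-differentially private without added noise. The analysis treats each hash function as perfectly random. We ask what remains if each is only $k$-wise independent, and determine up to constant factors the minimal cardinality that guarantees privacy for all such families.

Let $\varepsilon\le1$, $\delta\le\varepsilon^2/4$ and $m\ge C_0\ln(1/\delta)$ for an absolute constant $C_0$, and put $T=\sqrt{m\ln(1/\delta)}/\varepsilon$. For $k\ge5$ the minimal cardinality is $\Theta(T)$, as for perfectly random hashing. For $k=3,4$ it is $\Theta(T\ln^2T)$, provided also $m\ge\ln(1/\delta)\ln^2T$. For $k=2$ it jumps to $\Theta((m/\delta)^2)$, because the parity of the output can expose an individual. Hiding the sketches is essential: if the $m$ estimators are revealed, even in random order, the minimal cardinality is $\Omega(m/\delta)$ for every fixed $k$.

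## 1 Introduction

In Private Distributed Cardinality Estimation (PDCE), several parties want to count the distinct elements in the union of their sets without exposing any individual. Hu et al. [10] gave a scalable solution. The parties summarize their data in $m$ FM sketches, merge them under secure computation, and open a single integer $Z$, the sum of the positions of the first zero bits. If the union has at least $N_0$ elements, the randomness of the secret hash functions already makes $Z$ differentially private.

This guarantee is proved for perfectly random hash functions, which are implemented by cryptographic primitives. The usual unconditional substitute is a $k$-wise independent family, such as random polynomials of degree less than $k$ [18]. For constant $k$ this looks inadequate. Such a family controls only a few moments, whereas privacy concerns events of probability as small as $\delta=2^{-40}$.

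The role of secure computation is also unclear. Hu et al. attribute their result to combining it with sketches. Yet with perfectly random secret hashing, the sketches of a large set can themselves be published [3, 5, 16]. What, then, does hiding them contribute to differential privacy?

**Contributions** We show that hiding the sketches makes constant independence sufficient. Table 1 summarizes the results.

| Independence | Only the sum is revealed | All $m$ estimators are revealed |
|---|---|---|
| $k=2$ | $\Theta((m/\delta)^2)$ | $\Theta((m/\delta)^2)$ |
| $k=3,4$ | $\Theta(T\ln^2T)$ | $\Omega(m/\delta)$ |
| fixed $k\ge5$ | $\Theta(T)$ | $\Theta(m/\delta)$ |

*Table 1: Minimal cardinality for privacy, in the worst case over $k$-wise independent families. Here $\varepsilon\le1$, $\delta\le\varepsilon^2/4$, $m\ge C_0\ln(1/\delta)$ and $T=\sqrt{m\ln(1/\delta)}/\varepsilon$. The upper bound $O(T\ln^2T)$ also assumes $m\ge\ln(1/\delta)\ln^2T$. Without that assumption we prove $O(T^2)$.*

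In this parameter range we find the following.

- **Five-wise independence is as good as perfect randomness.** Their thresholds agree up to a constant factor. Four-wise independence can lose a factor of order $\ln^2T$.
- **Free privacy starts at three-wise independence.** Every 3-wise independent family has a threshold polynomial in $m$, $1/\varepsilon$ and $\ln(1/\delta)$. In contrast, we construct a pairwise independent family for which $Z$ is always even on one set and sometimes odd on a neighboring set.
- **Secure computation replaces hash independence.** If the individual estimators are opened, guaranteeing a threshold of $O(T)$ requires $k=\Omega(\log(1/\delta))$.

The lower bounds use specially constructed families and are not attacks on any standard hash function. We do not optimize constants.

## 2 Related Work

Smith, Song and Thakurta [16] and Choi et al. [3] proved noise-free privacy for sketches that record a maximum hash value. Dickens, Thaler and Ting [5] extended this to a general class of order-invariant sketches. Like [10], these works assume ideal hashing, which can then be replaced by a suitable pseudorandom function. The scale $T$ arises in the ideal model from advanced composition [10, 16]. It also fits the thresholds computed in [10, Table 2] from a per-outcome privacy inequality, which all lie between $1.3T$ and $1.7T$. We know of no earlier guarantee of this kind that holds for every family of constant independence.

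All these results, and ours, need secret hash functions. Attacks by parties who know the hash are given in [4, 17]. The sketches of [9, 13] instead obtain privacy by adding noise.

The closest work in technique concerns linear probing. Pagh, Pagh and Ružić [12] showed that 5-wise independence gives constant expected query time. Pătraşcu and Thorup [14] showed that the worst case is $\Theta(\log n)$ for $k=3,4$ and $\Theta(\sqrt n)$ for $k=2$. We borrow the argument of conditioning on one distinguished key. From [14] we also take the idea of correlating that key with atypical bin counts while matching low moments. These methods control expectations, and by themselves give only $\delta$ inversely polynomial in the cardinality. Our additional ingredients are a summation lemma and an analysis of the periodicity of the FM estimator.

It is known that a sum of independent variables can hide a change in one summand [2, 6, 8]. In our setting, one individual slightly changes the distribution of every summand. We handle this with the classical tools of exponential tilting and local limit estimates [15].

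## 3 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Flajolet–Martin (FM) Sketches

An FM sketch [7] has $w$ bits, which we call *levels*. An element $y$ is hashed to a uniform $(w-1)$-bit string, and its level $h(y)$ is the number of trailing zeros. Level $\ell$ thus has probability
$$p_\ell=2^{-\ell-1}\quad(0\le\ell\le w-2),\qquad p_{w-1}=2^{-(w-1)}.$$
For a set $S$, the estimator $z(S)$ is the first level that contains no element of $S$, or $w$ if there is none. We follow the usual sizing rule $|S|\le2^{w-4}$ [7, 10].

### 3.2 Limited Independence

A random function $h$ is *$k$-independent* if the levels of any $k$ or fewer distinct elements are independent with distribution $p$. A $k$-wise independent hash into strings gives such a function. Conversely, every such function arises in this way, by filling in the unused bits independently.

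Let $X$ be a sum of pairwise independent indicators, with mean $\mu$. Then $\mathbb E X^2\le\mu+\mu^2$, so Cauchy–Schwarz gives
$$\Pr[X=0]\le\frac1{1+\mu}.\tag{1}$$
If the indicators are 4-wise independent, then $\mathbb E(X-\mu)^4\le\mu+3\mu^2$, so
$$\Pr[X=0]\le\min(1,4/\mu^2).\tag{2}$$

Now hash a set perfectly at random and condition on level $\ell$ receiving $i$ elements. These form a uniformly random $i$-subset, and the other elements have independent levels. The probability that $r$ given elements follow a prescribed in/out pattern is a polynomial of degree $r$ in $i$. This gives the following.

**Fact 1.** *Under perfectly random hashing of a set, the conditional expectation of any function of $r$ of its hash values, given the count at one level, is a polynomial of degree at most $r$ in that count.*

### 3.3 Differential Privacy

Random variables $V,V'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[V\in E]\le e^\varepsilon\Pr[V'\in E]+\delta$ for every event $E$, and likewise with $V,V'$ exchanged. Differential privacy [6] requires this of the outputs on neighboring inputs. Throughout, the neighbors are $D$ and $D'=D\cup\{x\}$ with $x\notin D$. We write
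$$N=|D|,\qquad L=\lfloor\log_2N\rfloor,\qquad z=z(D),\qquad z'=z(D').$$

## 4 The PDCE Protocol with Limited Independence

We change only the choice of hash functions in the protocol of [10]. For each run, the data parties share $m$ fresh, secret, independent copies $h_1,\dots,h_m$ of a $k$-independent function $h$. If $S$ is the union of their sets, the secure computation outputs
$$Z(S)=z_1(S)+\dots+z_m(S),$$
where $z_i$ is computed with $h_i$. We study the privacy of this output against an unbounded observer who does not know the $h_i$.

**Definition 1.** *The threshold $N_k=N_k(m,\varepsilon,\delta)$ is the least positive integer such that $Z(D)$ and $Z(D')$ are $(\varepsilon,\delta)$-indistinguishable for every $w$, every finite universe, every $k$-independent $h$, and all neighbors with $N_k\le N<2^{w-4}$. For perfectly random $h$ we write $N_\infty$.*

Clearly $N_2\ge N_3\ge\dots\ge N_\infty$. Our standing assumption is
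$$0<\varepsilon\le1,\qquad 0<\delta\le\varepsilon^2/4,\qquad m\ge C_0\ln(1/\delta),\tag{3}$$
where $C_0$ is a sufficiently large absolute constant. Recall that $T=\sqrt{m\ln(1/\delta)}/\varepsilon$.

Accuracy is a separate requirement, since limited independence may bias the estimator. Appendix B bounds the additional bias of $Z/m$ by $C2^{-ck}$. The independence needed for accuracy therefore does not depend on $\delta$.

## 5 Privacy Analysis

### 5.1 Intuition

Adding $x$ rarely changes a given sketch. With limited independence, however, the change may produce a value that was previously impossible. If the estimators are visible, one such value identifies the input.

In the sum, the other $m-1$ estimators can mask the change. They can do so only if their sum is spread smoothly over consecutive integers. For example, a sum of even numbers cannot mask an odd change.

We therefore prove three properties of a single sketch: exponential tails, small influence of $x$, and constant probability on each of two consecutive values. We then show that these properties make the sum private.

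### 5.2 Single FM Sketch

**Lemma 1.** *If $k\ge2$ and $S\in\{D,D'\}$, then $\Pr[|z(S)-L|\ge j]\le2^{3-j}$ for all integers $j\ge0$.*

*Proof.* We may assume $j\ge1$. If $z(S)\ge L+j$, then level $L+j-1$ exists and is occupied. This has probability at most $2^{L+1}2^{-(L+j-1)}=2^{2-j}$. By (1),
$$\Pr[z(S)\le L-j]\le\sum_{\ell\le L-j}\frac1{Np_\ell}\le2^{2-j}.\qquad\square$$

We always have $z'\ge z$. To measure the influence of $x$, define
$$G(j)=\Pr[z\le L+j<z'],\qquad \Delta(\theta)=\sum_{j\in\mathbb Z}e^{\theta|j|}G(j).$$
In particular, $\Delta(0)=\mathbb E[z'-z]$.

**Lemma 2.** *Let $N\ge2$ and $0\le\theta\le1/4$.*

1. *If $k\ge2$, then $\Pr[z\ne z']\le C/\sqrt N$.*
2. *If $k\ge3$, then $\Delta(\theta)\le CL^2e^{\theta L}/N$.*
3. *If $k\ge5$, then $\Delta(\theta)\le C/N$.*

*Proof.* Let $a_\ell$ be the probability that $h(x)=\ell$ and no element of $D$ has level $\ell$. Then $\Pr[z=\ell<z']\le a_\ell$.

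For part 1, (1) gives $a_\ell\le\min(p_\ell,1/(Np_\ell))$. Summing two geometric series gives the claim.

For part 2, condition on $h(x)$. The elements of $D$ remain pairwise independent, so
$$a_\ell\le\frac{p_\ell}{1+Np_\ell}\le\min(p_\ell,1/N).$$
Hence $G(j)\le\sum_\ell a_\ell\le CL/N$, which we use for $|j|\le L$. For $j<-L$ we have $G(j)=0$. For $j>L$, Lemma 1 gives $G(j)\le C2^{-j}$, and these terms contribute at most $Ce^{\theta L}/N$.

For part 3, the same conditioning and (2) give $a_\ell\le(C/N)2^{-|\ell-L|}$. Thus $G(j)\le(C/N)2^{j}$ for $j\le0$.

Now let $j>0$ and $\ell<L+j\le w-1$. If $z=\ell$ and $z'>L+j$, then some $y\in D$ has level $L+j$. Take a union bound over $y$, condition on $h(x)$ and $h(y)$, and apply (1):
$$\Pr[z=\ell,\ z'>L+j]\le\frac{Np_\ell\,p_{L+j}}{1+(N-1)p_\ell}\le\frac CN2^{-j}.$$
This probability is also at most $a_\ell$. Taking the geometric mean of the two bounds gives $(C/N)2^{-j/2}2^{-|\ell-L|/2}$. Sum over $\ell$ and add $a_{L+j}$ for the case $z=L+j$. We obtain $G(j)\le(C/N)2^{-j/2}$. Since $e^{1/4}<\sqrt2$, the claim follows. $\square$

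The next lemma rules out periodicity. Section 6.2 shows that it is false for $k=2$.

**Lemma 3.** *There is an absolute constant $\eta>0$ with the following property. If $k\ge3$ and $N\ge3$, then there are two consecutive integers that $z$ takes with probability at least $\eta$ each.*

*Proof.* Choose $\eta$ so that $\sum_{j\in\mathbb Z}\min(\eta,2^{3-|j|})<1/4500$, and let $A=\{\ell:\Pr[z=\ell]\ge\eta\}$. By Lemma 1,
$$\Pr[z\notin A]<1/4500.\tag{4}$$

Put $v_\ell=(N-1)p_\ell$. Consider a level $t\ge1$ with $t\notin A$ and $v=v_t\in(1/8,1/2]$. Fix $y\in D$ and condition on $h(y)=t-1$. The other elements of $D$ remain pairwise independent.

Level $t$ is empty with conditional probability at least $1-v$. When it is empty, $z\le t$ and $z\ne t-1$. In that case $z\in A$ requires some level $i\in A$ with $i\le t-2$ to be empty as well. Applying (1) to the union of levels $i$ and $t$ gives
$$\Pr[z\notin A\mid h(y)=t-1]\ \ge\ \beta_t:=1-v-\sum_{i\in A,\ i\le t-2}\frac1{1+(1+2^{t-i})v}.$$

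Let $X$ count the elements of $D$ at level $t-1$, and let $\mu=\mathbb EX\ge1/4$. Summing over $y$ gives $\mathbb E[X\mathbf 1_{z\notin A}]\ge\beta_t\mu$. If $\beta_t\ge1/30$, Cauchy–Schwarz yields
$$\Pr[z\notin A]\ge\frac{\beta_t^2\mu^2}{\mu+\mu^2}\ge\frac1{4500},$$
contrary to (4). So $\beta_t<1/30$ for every such $t$.

Suppose that $A$ contains no two consecutive integers. Let $\ell\ge1$ be the level with $v_\ell\in(1/4,1/2]$. For $b\in\{1,2\}$, define the concave function
$$f_b(v)=1-v-\sum_{r\ge1}\frac1{1+(1+b4^r)v}.$$

If $\ell\notin A$, take $t=\ell$. The successive distances $t-i$ are at least $2,4,6,\dots$, so $\beta_t\ge f_1(v)$ with $v\in(1/4,1/2]$.

If $\ell\in A$, then $\ell\pm1\notin A$, and we take $t=\ell+1$. The distances are at least $3,5,7,\dots$, so $\beta_t\ge f_2(v)$ with $v\in(1/8,1/4]$.

By concavity it suffices to check the endpoints. Bounding the terms with $r\ge4$ by a geometric series, we get
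$$f_1(\tfrac14)\ge\tfrac34-\tfrac49-\tfrac4{21}-\tfrac4{69}-\tfrac1{48}>0.036,$$
$$f_1(\tfrac12)\ge\tfrac12-\tfrac27-\tfrac2{19}-\tfrac2{67}-\tfrac1{96}>0.06,$$
$$f_2(\tfrac18)\ge\tfrac78-\tfrac8{17}-\tfrac8{41}-\tfrac8{137}-\tfrac1{48}>0.12.$$
Also $f_2(1/4)\ge f_1(1/4)$. In both cases $\beta_t>1/30$, a contradiction. $\square$

### 5.3 Multiple Sketches

We now pass to sums. The following lemma concerns arbitrary integer distributions and assumes no bound on the ratio $Q(j)/P(j)$. We write $P^{*m}$ for the $m$-fold convolution.

**Lemma 4.** *For every $K$ there is a constant $B$ with the following property. Let $P,Q$ be distributions on $\mathbb Z$ such that $e^{|j|/2}$ has expectation at most $K$ under each. Suppose both give mass at least $1/K$ to each of the integers $a$ and $a+1$. Put*
$$G(j)=Q((j,\infty))-P((j,\infty)),\qquad\Delta(\theta)=\sum_je^{\theta|j|}|G(j)|.$$
*If $0<\delta\le1/2$ and*
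$$\theta_0:=B\sqrt{\ln(1/\delta)/m}\le\tfrac14,\qquad \varepsilon_0:=B\,\Delta(\theta_0)\sqrt{m\ln(1/\delta)}\le1,$$
*then $P^{*m}$ and $Q^{*m}$ are $(\varepsilon_0,\delta)$-indistinguishable.*

*Proof.* In this proof, constants may depend on $K$ but not on $B$, which is chosen last. A large $B$ forces $m$ to be large. For $t\in[0,1]$ and $|\theta|\le1/4$, let
$$P_t=(1-t)P+tQ,\qquad M_t(\theta)=\sum_je^{\theta j}P_t(j),\qquad P_{t,\theta}(j)=\frac{e^{\theta j}P_t(j)}{M_t(\theta)}.$$
The hypotheses give $|a|\le4\ln K$ and $c\le M_t(\theta)\le C$. Each $P_{t,\theta}$ therefore has third absolute moment at most $C$, and mass at least $c$ at both $a$ and $a+1$. Its variance $\sigma^2=(\ln M_t)''(\theta)$ lies in $[c,C]$.

*Local estimates.* The characteristic function $\varphi$ of $P_{t,\theta}$ satisfies
$$|\varphi(u)|^2\le1-2P_{t,\theta}(a)P_{t,\theta}(a+1)(1-\cos u)\le e^{-cu^2}\qquad(|u|\le\pi).$$
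For $R=P_{t,\theta}^{*(m-1)}$ and all integers $i$, Fourier inversion gives
$$R(i)\le C/\sqrt m,\qquad|R(i)-R(i-1)|\le C/m.\tag{5}$$

Suppose that $P_{t,\theta}$ has mean $s/m$ for an integer $s$, and let $\varphi_0$ be its centered characteristic function. Then
$$\sqrt m\,P_{t,\theta}^{*m}(s)=\frac1{2\pi}\int_{|v|\le\pi\sqrt m}\varphi_0(v/\sqrt m)^m\,dv.$$
The integrand is dominated by $e^{-cv^2}$. By the third moment bound, its difference from $e^{-\sigma^2v^2/2}$ tends to zero on bounded intervals, at a rate depending only on $K$. For large $m$ we conclude that
$$P_{t,\theta}^{*m}(s)\ge c/\sqrt m.\tag{6}$$

*Typical outputs.* Let $\mu_t$ be the mean of $P_t$, and let $r=C_1\sqrt{m\ln(1/\delta)}$. Take $C_1$ large, and then $B$ so large that $r/m$ is small. Since $(\ln M_t)''\le C$, the Chernoff bound gives
$$P_t^{*m}(\{s:|s-m\mu_t|>r\})\le2e^{-cr^2/m}\le\delta.$$
Moreover $m|\mu_t-\mu_0|\le m\Delta(0)\le r$, because $\varepsilon_0\le1$. So both $P^{*m}$ and $Q^{*m}$ give mass at least $1-\delta$ to
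$$W=\{s\in\mathbb Z:|s-m\mu_0|\le2r\}.$$

*Privacy loss on $W$.* Fix $s\in W$ and $t\in[0,1]$. We have $|s/m-\mu_t|\le3r/m$ and $(\ln M_t)''\ge c$. Hence $P_{t,\theta}$ has mean $s/m$ for some $\theta$ with $|\theta|\le Cr/m\le\theta_0$.

We use the identities
$$\frac d{dt}P_t^{*m}=m(Q-P)*P_t^{*(m-1)},\qquad Q(j)-P(j)=G(j-1)-G(j).$$
Summing by parts, and then rewriting the result in terms of the tilted distribution, gives
$$\frac d{dt}\ln P_t^{*m}(s)=\frac{m\sum_jG(j)e^{\theta j}\big(e^\theta R(s-j-1)-R(s-j)\big)}{M_t(\theta)\,P_{t,\theta}^{*m}(s)}.$$
The denominator is at least $c/\sqrt m$ by (6). By (5), each bracket has absolute value at most $C(|\theta|/\sqrt m+1/m)$. The absolute value of the derivative is therefore at most
$$C\Delta(\theta_0)\,(m|\theta|+\sqrt m)\le C\Delta(\theta_0)\sqrt{m\ln(1/\delta)}\le\varepsilon_0.$$
Integrating over $t$ gives $|\ln(Q^{*m}(s)/P^{*m}(s))|\le\varepsilon_0$ for all $s\in W$, which proves the lemma. $\square$

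### 5.4 Finding the Threshold

Combining the four lemmas gives the upper bounds.

**Theorem 1.** *Under (3),*
$$N_2=O((m/\delta)^2),\qquad N_3=O(T^2),\qquad N_5=O(T).$$
*If also $m\ge\ln(1/\delta)\ln^2T$, then $N_3=O(T\ln^2T)$.*

*Proof.* For $k=2$, Lemma 2 gives $\Pr[Z(D)\ne Z(D')]\le Cm/\sqrt N$. This is at most $\delta$ once $N\ge(Cm/\delta)^2$.

For $k\ge3$, let $P,Q$ be the distributions of $z-L$ and $z'-L$. Lemma 1 bounds their exponential moments. Lemma 3 gives two consecutive values of $P$-mass at least $\eta$. By Lemma 2, their $Q$-masses are at least $\eta/2$ when $N\ge C$. So Lemma 4 applies with absolute constants $K$ and $B$, and (3) ensures $\theta_0\le1/4$. It remains to show that $\varepsilon_0/\varepsilon=BT\Delta(\theta_0)\le1$.

For $k\ge5$ we have $\Delta(\theta_0)\le C/N$, so $N\ge CT$ suffices.

For $k\ge3$ we have $e^{\theta_0L}\le N^{\theta_0/\ln2}\le N^{0.37}$. Hence $\Delta(\theta_0)\le C/\sqrt N$, and $N\ge CT^2$ suffices.

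Under the additional assumption, $\theta_0\le B/\ln T$. Write $N=sT\ln^2T$ with $s\ge1$. Then $e^{\theta_0L}\le Cs^{0.37}$ and $L\le C(1+\ln s)\ln T$. Therefore
$$BT\Delta(\theta_0)\le C(1+\ln s)^2s^{-0.63},$$
which is at most $1$ for all $s$ above an absolute constant. $\square$

## 6 Lower Bounds

We define each hash function only on $D'$. Any other elements of the universe receive independent levels.

### 6.1 Perfectly Random and Four-Wise Independent Hashing

We first show that privacy forces the influence of $x$ to be small.

**Lemma 5.** *Assume (3) and $k\ge2$. If $Z(D)$ and $Z(D')$ are $(\varepsilon,\delta)$-indistinguishable, then $\Delta(0)\le C/T$.*

*Proof.* Let $M_0,M_1$ be the moment generating functions of $z-L$ and $z'-L$. By Lemma 1, they satisfy $M_i\le C$ and $(\ln M_i)''\le C$ on $[-1/4,1/4]$. Also
$$M_1(\theta)-M_0(\theta)=(e^\theta-1)\sum_jG(j)e^{\theta j}.$$

Let $\tau=c_1\sqrt{\ln(1/\delta)/m}\le1/16$, for a small constant $c_1$. Take $\theta=\tau$ if $\sum_{j\ge0}G(j)\ge\Delta(0)/2$, and $\theta=-\tau$ otherwise. In either case $|M_1(\theta)-M_0(\theta)|\ge\tau\Delta(0)/2$.

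Put $f(s)=e^{\theta(s-mL)}$. Label the two output distributions $\nu_+,\nu_-$ so that $f$ has the larger expectation under $\nu_+$. Then
$$\mathbb E_+f/\mathbb E_-f\ge(1+c\tau\Delta(0))^m.\tag{7}$$
For small $c_1$, the bound on $(\ln M_i)''$ gives
$$(\mathbb E_+f^4)^{1/4}\le e^{Cm\tau^2}\mathbb E_+f\le\delta^{-1/4}\mathbb E_+f.$$

On the support of $\nu_+$, let $g=\max(0,1-e^\varepsilon\nu_-/\nu_+)\in[0,1]$. Indistinguishability gives $\mathbb E_+g\le\delta$. By Hölder's inequality,
$$\mathbb E_+f\le e^\varepsilon\mathbb E_-f+\mathbb E_+[fg]\le e^\varepsilon\mathbb E_-f+\delta^{3/4}\delta^{-1/4}\mathbb E_+f.$$
Since $\sqrt\delta\le\varepsilon/2$, the ratio in (7) is at most $e^{2\varepsilon}$. Thus $m\tau\Delta(0)\le C\varepsilon$, as claimed. $\square$

Next we construct a 4-independent function with large influence. At each of $\Theta(\log N)$ levels, $x$ is alone with probability $\Omega(1/N)$, and its presence then typically raises the estimator by $\Omega(\log N)$.

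**Lemma 6.** *For every sufficiently large $N=2^L$ and $w=L+5$, there is a 4-independent $h$ with $\Delta(0)\ge cL^2/N$.*

*Proof.* Let $\lambda_\ell=Np_\ell$ and $J=\{\ell:N^{1/8}\le\lambda_\ell\le N^{1/4}\}$. Write $\mathbb E_0$ for expectation under perfectly random hashing. For $\ell\in J$, let $X_\ell$ count the elements of $D$ at level $\ell$, let $b_\ell$ be its binomial mass function, and put $\xi_\ell=(X_\ell-\lambda_\ell)/\sqrt{\lambda_\ell}$. By the *moments* of a function $F$ of $X_\ell$ we mean the vector $(\mathbb E_0[F\xi_\ell^i])_{i=0}^4$.

By the central limit theorem, the matrix
$$\big(\mathbb E_0[\xi_\ell^{i+j}\mathbf 1_{|\xi_\ell|\le1}]\big)_{0\le i,j\le4}$$
converges to a positive definite matrix, uniformly in $\ell\in J$. So every $t\in\mathbb R^5$ is the moment vector of a function bounded by $C\|t\|_\infty$, namely a suitable quartic in $\xi_\ell$ times $\mathbf 1_{|\xi_\ell|\le1}$.

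For a small constant $\gamma>0$, define
$$s_\ell=\frac\gamma{\lambda_\ell}\left(\frac{\mathbf 1_{X_\ell=0}}{b_\ell(0)}+\frac{\mathbf 1_{X_\ell=2\lambda_\ell}}{b_\ell(2\lambda_\ell)}\right).$$
Its moments are $(2\gamma/\lambda_\ell,\,0,\,2\gamma,\,0,\,2\gamma\lambda_\ell)$. Choose $\chi_\ell$ with moments $(2\gamma/\lambda_\ell,0,2\gamma,0,0)$ and $|\chi_\ell|\le C\gamma$. Choose $\psi_\ell$ with moments $(0,0,0,0,2\gamma\lambda_\ell)$ and $|\psi_\ell|\le C\gamma\lambda_\ell$. We give $h$ the following density with respect to perfectly random hashing:
$$g=1+\sum_{\ell\in J}\Big(\mathbf 1_{h(x)=\ell}\,(s_\ell-\chi_\ell)-p_\ell\psi_\ell\Big).$$
At most one of the indicators is nonzero, and $\sum_{\ell\in J}p_\ell\lambda_\ell\le2/\sqrt N$. For small $\gamma$, therefore,
$$g\ge\sum_{\ell\in J}\mathbf 1_{h(x)=\ell}\,s_\ell\ge0.\tag{8}$$

Let $f$ depend on at most four hash values. We claim that each summand in $g-1$ is orthogonal to $f$. If $f$ involves at most three elements of $D$, this follows from Fact 1, since $s_\ell-\chi_\ell$ and $\psi_\ell$ are orthogonal to all cubics. Otherwise $f$ does not involve $x$. The inner product is then $p_\ell\mathbb E_0[f(s_\ell-\chi_\ell-\psi_\ell)]$, which again vanishes by Fact 1. Hence $g$ is a probability density and $h$ is 4-independent.

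By (8),
$$\Delta(0)\ge\frac\gamma N\sum_{\ell\in J}\mathbb E_0[z'-z\mid h(x)=\ell,\ X_\ell=0].$$
Under this conditioning, the elements of $D$ are independent and reach each level $i\ne\ell$ with probability at least $p_i$. All such levels with $i\le L-2$ are occupied, except with probability at most $\sum_{r\ge1}e^{-2^r}<1/4$. When they are, $z=\ell$ and $z'\ge L-1$, so $z'-z\ge\log_2\lambda_\ell\ge L/8$. Finally, $|J|\ge L/8-1$. $\square$

**Theorem 2.** *Under (3), $N_\infty=\Omega(T)$ and $N_4=\Omega(T\ln^2T)$.*

*Proof.* For perfectly random hashing, Lemma 1 gives
$$\Delta(0)\ge\Pr[h(x)=z]\ge\Pr[z\le L+3]\,p_{L+3}\ge c/N.$$
Lemma 5 with $N=N_\infty$ gives the first claim.

For the second, let $N$ be the least power of two that is at least $N_4$ and large enough for Lemma 6. Then $N\le CN_4$. Lemmas 5 and 6 give $N/\ln^2N\ge cT$, and hence $N\ge cT\ln^2T$. $\square$

### 6.2 Pairwise Independent Hashing

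We now make the first zero fall at an even position with probability one. The difficulty lies in the levels whose expected counts are near $1$, since some of them must often be empty. Put
$$\lambda=(\lambda_0,\dots,\lambda_8)=(32,16,8,4,2,1,\tfrac12,\tfrac14,\tfrac14).$$
Call a vector in $\mathbb Z_{\ge0}^9$ *even* if it has a zero coordinate and its first zero has an even index. The following lemma is proved in Appendix A.

**Lemma 7.** *There is a finite set of even vectors that, for every sufficiently large $n$, supports a distribution with mean $\lambda$ and covariance matrix $\operatorname{diag}(\lambda)-\lambda\lambda^{\mathsf T}/n$.*

These are the first two moments of multinomial counts, so the lemma can be turned into a hash function.

**Lemma 8.** *Let $n=|D'|$ be a sufficiently large power of four, and let $w=\log_2n+4$. There is a 2-independent $h$ such that $z'$ is always even and $\Pr[z\text{ is odd}]\ge1/(16\sqrt n)$.*

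*Proof.* Write $n=2^{d+6}$, so that $d$ is even. We assign levels in two stages.

*Levels $d$ and above.* Draw $Y$ from Lemma 7, and choose uniformly random disjoint subsets of $D'$ of sizes $Y_0,\dots,Y_8$. For $i\le7$, give the $i$th subset level $d+i$. Give the elements of the last subset independent levels from $p$, conditioned on being at least $d+8$.

Under $p$, these nine classes have probabilities $\lambda_i/n$. In our construction, two distinct elements fall in classes $i$ and $j$ with probability
$$\frac{\mathbb E[Y_iY_j-\mathbf 1_{i=j}Y_i]}{n(n-1)}=\frac{\lambda_i\lambda_j}{n^2}.$$
So this stage is pairwise independent, with the correct marginals. It assigns $O(1)$ elements.

*Levels below $d$.* Process $\ell=d-1,\dots,1$ in turn, and give level $0$ to whatever remains. Put
$$q=q_\ell=\frac{p_\ell}{p_0+\dots+p_\ell}=\frac1{2^{\ell+1}-1}.$$
The function $h$ will be 2-independent if, conditionally on the past, step $\ell$ selects the $r$ unassigned elements pairwise independently with probability $q$.

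Each step will select at most $2rq+1$ elements. Since $\sum_{\ell\ge2}q_\ell\le2/7$, every step starts with $r\ge n/3$. As $q\ge64/n$, this gives $(r-1)q\ge20$.

We need one observation. For $\mu\ge20$ and $\sigma^2\in[1/4,\mu]$, there is a distribution on the integers in $[1,2\mu]$ with mean $\mu$ and variance $\sigma^2$. To obtain it, mix the unbiased random rounding of $\mu$, whose variance is at most $1/4$, with the mean-$\mu$ distribution on $\{1,\lfloor2\mu\rfloor\}$, whose variance is at least $(\mu-1)^2$.

In an ordinary step, draw such a count with mean $rq$ and variance $rq(1-q)$, and select a uniformly random subset of that size. These moments are binomial, so the selection is pairwise independent.

One step is special. Let $\ell^*$ be the odd level with $2\sqrt n\le2^{\ell^*}\le4\sqrt n$. If $x$ is still unassigned at this step, put $\mu=(r-1)q$, and note that $q\mu\le nq^2\le1/4$. Select $x$ with probability $q$. Then select a uniformly random subset of the other $r-1$ elements, with its size chosen as follows.

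- If $x$ was selected, the size is $0$ with probability $1/2$, and otherwise the unbiased rounding of $2\mu$. This has mean $\mu$ and variance $\sigma_1^2\le\mu^2+1/8$.
- If $x$ was not selected, the size lies in $[1,2\mu]$, with mean $\mu$ and variance $\mu-q\sigma_1^2/(1-q)$. This variance lies in $[\mu/2,\mu]$, so the observation applies.

The two conditional means agree, so the selection of $x$ is independent of that of each other element. The size has overall variance $\mu(1-q)$, so the other elements are selected pairwise independently as well.

Every level below $d$ is now occupied by $D'$, and $Y$ is even. Hence $z'$ is even. With probability $p_{\ell^*}/2\ge1/(16\sqrt n)$, the element $x$ is alone at level $\ell^*$. In that case $z=\ell^*$ is odd. $\square$

**Theorem 3.** *Under (3), $N_2=\Omega((m/\delta)^2)$.*

*Proof.* Apply Lemma 8 with $n$ the largest power of four not exceeding $(m/(32\delta))^2$. By (3), $n$ is sufficiently large. Let $\beta=\Pr[z\text{ is odd}]$. Then $m\beta\ge2\delta$, and $\beta\le1/2$ by Lemma 2. The output $Z(D')$ is never odd, whereas
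$$\Pr[Z(D)\text{ is odd}]=\frac{1-(1-2\beta)^m}2\ge\frac{1-e^{-4\delta}}2>\delta,$$
using $\delta\le1/4$. So privacy fails at $N=n-1$. $\square$

### 6.3 Revealing the Estimators

Finally, we show that the sum cannot be replaced by the list of its terms, even in shuffled order. The bound also applies to publishing the sketches, since they determine this list.

**Theorem 4.** *Let $k\ge2$ and $0<\delta\le1/2$, and let $n$ be an integer with*
$$2(k+1)\le n\le\frac m{2\cdot16^{k+1}\delta}.$$
*For $w\ge\log_2n+4$, there are a $k$-independent $h$ and neighbors with $|D'|=n$ such that the multisets $\{z_i(D)\}_{i\le m}$ and $\{z_i(D')\}_{i\le m}$ are not $(\varepsilon,\delta)$-indistinguishable for any $\varepsilon$.*

*Proof.* Choose $\ell$ with $k+1\le np_\ell<2(k+1)$. Let $b$ be the mass function of $\operatorname{Bin}(n,p_\ell)$, and define
$$b'(i)=b(i)-(-1)^i\binom{k+1}ib(0).$$
Since $(n-j)p_\ell\ge k+1-j$, we have $b(i)/b(0)\ge\binom{k+1}i$, and so $b'\ge0$. The subtracted term is a finite difference of order $k+1$, which annihilates polynomials of degree at most $k$. Thus $b'$ is a distribution with the same first $k$ moments as $b$.

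Give level $\ell$ to a uniformly random subset of $D'$ whose size has distribution $b'$. Give the other elements independent levels, conditioned to differ from $\ell$. By Fact 1, this function is $k$-independent.

Since $b'(0)=0$, we never have $z'=\ell$. However, $x$ is alone at level $\ell$ with probability
$$b'(1)/n\ge p_\ell(1-p_\ell)^{n-1}\ge p_\ell\,4^{-np_\ell}\ge3\cdot16^{-(k+1)}/n.$$
Given this event, all lower levels are occupied except with probability at most $\sum_{r\ge1}e^{-2^{r+1}}<1/2$. Hence $\Pr[z=\ell]\ge16^{-(k+1)}/n\ge2\delta/m$.

The multiset therefore contains $\ell$ with probability at least $1-e^{-2\delta}>\delta$ on $D$, and with probability zero on $D'$. $\square$

For fixed $k$, this gives a threshold of $\Omega(m/\delta)$. The other bounds in the last column of Table 1 follow from Theorem 3, and from Lemma 2 with a union bound over the $m$ sketches. Under (3) we have $m/(\delta T)\ge2/\sqrt\delta$. So guaranteeing a threshold of $O(T)$ for the revealed estimators requires $k=\Omega(\log(1/\delta))$.

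## 7 Conclusion and Future Work

We determined how the minimal cardinality for free differential privacy depends on hash independence, in the parameter range of Table 1. When only the sum is revealed, three-wise independence is the least that always gives a threshold polynomial in $m$, $1/\varepsilon$ and $\ln(1/\delta)$. Five-wise independence is the least that always matches perfect randomness up to a constant factor. When the individual estimators are revealed, no constant independence guarantees either.

Choosing deployment parameters would require explicit constants in Lemmas 3 and 4. It is also open how far the independence between the $m$ hash functions can be reduced.

## References

[1] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. In *FOCS*, 1994.

[2] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

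[3] S. G. Choi, D. Dachman-Soled, M. Kulkarni, and A. Yerukhimovich. Differentially-private multi-party sketching for large-scale statistics. *PoPETs*, 2020.

[4] D. Desfontaines, A. Lochbihler, and D. Basin. Cardinality estimators do not preserve privacy. *PoPETs*, 2019.

[5] C. Dickens, J. Thaler, and D. Ting. Order-invariant cardinality estimators are differentially private. In *NeurIPS*, 2022.

[6] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[7] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *J. Comput. Syst. Sci.*, 31(2):182–209, 1985.

[8] K. Grining and M. Klonowski. Towards extending noiseless privacy: Dependent data and more practical approach. arXiv:1605.07956.

[9] J. Hehir, D. Ting, and G. Cormode. Sketch-Flip-Merge: Mergeable sketches for private distinct counting. In *ICML*, 2023.

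[10] C. Hu, J. Li, Z. Liu, X. Guo, Y. Wei, X. Guang, G. Loukides, and C. Dong. How to make private distributed cardinality estimation practical, and get differential privacy for free. In *USENIX Security*, 2021. Full version: IACR ePrint 2020/1576.

[11] P. Indyk. A small approximately min-wise independent family of hash functions. *J. Algorithms*, 38(1):84–90, 2001.

[12] A. Pagh, R. Pagh, and M. Ružić. Linear probing with constant independence. *SIAM J. Comput.*, 39(3):1107–1120, 2009.

[13] R. Pagh and N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. In *ICDT*, 2021.

[14] M. Pătraşcu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. In *ICALP*, 2010. Full version: arXiv:1302.5127.

[15] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[16] A. Smith, S. Song, and A. Thakurta. The Flajolet-Martin sketch itself preserves differential privacy: Private counting with minimal space. In *NeurIPS*, 2020.

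[17] P. Wang, C. Yang, D. Xie, J. Zhao, H. Li, J. Tao, and X. Guan. An effective and differentially private protocol for secure distributed cardinality estimation. arXiv:2302.02158.

[18] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 22(3):265–279, 1981.

## A Proof of Lemma 7

We first construct a real vector $u$ with mean $\lambda$, uncorrelated coordinates and small variances. We then round it, raise the variances to $\lambda$, and perturb the covariance matrix.

**Uncorrelated coordinates** Draw a state $s\in\{1,\dots,6\}$ with the probabilities $\pi_s$ in Table 2, which also defines four functions of $s$.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | Mean | Variance |
|---|---|---|---|---|---|---|---|---|
| $128\pi_s$ | 32 | 7 | 2 | 63 | 12 | 12 | | |
| $u_2$ | 35/4 | 0 | 15 | 58/7 | 71/6 | 25/6 | 8 | 9679/1344 |
| $u_4$ | 0 | 4 | 6 | 8/3 | 3 | 1 | 2 | 15/8 |
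| $u_6$ | 1 | 2 | 3 | 0 | 1 | 0 | 1/2 | 29/64 |
| $I$ | 0 | 0 | 0 | 0 | 1 | 1 | 3/16 | 39/256 |

*Table 2: The six states.*

The four functions are pairwise uncorrelated, because
$$\mathbb Eu_2u_4=16,\quad \mathbb Eu_2u_6=4,\quad \mathbb Eu_4u_6=1,\quad \mathbb EIu_2=\tfrac32,\quad \mathbb EIu_4=\tfrac38,\quad \mathbb EIu_6=\tfrac3{32}.$$
Together with the constant $1$, their standardized versions are five orthonormal vectors in the six-dimensional space $L^2(\pi)$. Let $b$ complete them to an orthonormal basis. By Parseval's identity, the squares of the six basis functions at state $3$ sum to $1/\pi_3=64$. Thus
$$b(3)^2=64-1-\frac{49\cdot1344}{9679}-\frac{128}{15}-\frac{400}{29}-\frac3{13}>33.$$

Set $u_0=32\,(1-b/b(3))$. It has mean $32$ and variance below $31.1$, it is uncorrelated with the four functions, and $u_0(3)=0$. Every other state has probability at least $7/128$, so there $|u_0-32|^2\le31.1\cdot128/7<24^2$. In particular, $u_0>0$ outside state $3$.

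Set $u_1=16$, $u_3=4$ and $u_5=1$. Let $u_7,u_8$ be independent Bernoulli variables of mean $1/4$. The event $(u_7,u_8)=(1,0)$ has probability $3/16$. We can therefore couple the pair with $s$ so that this event is exactly $I=1$, and so that $s$ and $(u_7,u_8)$ are independent given $I$.

A function uncorrelated with the binary variable $I$ has the same conditional mean for both values of $I$. Hence $u_0,u_2,u_4,u_6$ are uncorrelated with $u_7$ and $u_8$. The vector $u$ thus has mean $\lambda$ and uncorrelated coordinates.

**Integer counts** Given the outcome $(s,u_7,u_8)$, round the coordinates independently and without bias. This preserves means and zero covariances. The resulting variances are strictly below $\lambda$. They are less than $31.4$ and $7.5$ for coordinates $0$ and $2$. They equal $127/64$ and $29/64$ for coordinates $4$ and $6$, equal $3/16$ for coordinates $7$ and $8$, and vanish for the rest.

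Consider the three outcomes with $s\in\{1,2,3\}$ and $u_7=u_8=1$. Each has positive probability. In each, exactly one coordinate of $u$ is zero, with index $4$, $2$ or $0$ respectively.

For each nonzero coordinate in these outcomes, choose a finitely supported distribution with the same mean and at least three support points. Its support should consist of nonnegative integers, and of positive integers for coordinates $1$ and $3$. The mean strictly exceeds the lower limit of the permitted support, so the variance can be made as large as we wish. Mix this distribution into the rounding rule, with a positive weight chosen to make the total variance of coordinate $i$ exactly $\lambda_i$. Keep the coordinates conditionally independent.

The resulting vector $Y$ has finite support, mean $\lambda$ and covariance matrix $\operatorname{diag}(\lambda)$. It is always even, because every state has a zero at an even index with all earlier odd coordinates positive:

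- In state 3, $Y_0=0$.
- In state 2, $Y_2=0$ and $Y_1>0$.
- In state 1, $Y_4=0$ and $Y_1,Y_3>0$.
- In states 4 and 6, $Y_6=0$ and $Y_1,Y_3,Y_5>0$.
- In state 5, $Y_8=0$ and $Y_1,Y_3,Y_5,Y_7>0$.

**Perturbation** For each $t\in\{0,2,4\}$, the support of $Y$ contains a product grid in the hyperplane $y_t=0$, with at least three values in every other coordinate. A polynomial of degree at most two that vanishes on the support therefore vanishes on all three hyperplanes. It is then divisible by $y_0y_2y_4$, and so it is zero.

Consequently, the linear map from signed measures on the support to their moments of degree at most two, including total mass, is surjective. Every support point has positive probability. So every sufficiently small change in the second moments is realized by a probability distribution with the same support and mean. For large $n$, this includes the change $-\lambda\lambda^{\mathsf T}/n$. $\square$

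## B Accuracy under Limited Independence

The following is a standard inclusion–exclusion argument, in the manner of Indyk [11].

**Lemma 9.** *For $k\ge2$, the expectation of $z$ under any $k$-independent function differs from its expectation under perfectly random hashing by at most $C2^{-ck}$.*

*Proof.* By Lemma 1 we may assume that $k$ is large. Let $\ell_0$ be the first level with $Np_{\ell_0}\le k/20$, and let $t=2\lfloor k/200\rfloor$.

We use the bound of Bellare and Rompel [1]. For even $t\ge4$, a sum $X$ of $t$-wise independent variables in $[0,1]$ with $\mathbb EX=\mu$ satisfies, for every $a>0$,
$$\Pr[|X-\mu|\ge a]\le8\big((t\mu+t^2)/a^2\big)^{t/2}.$$
It follows that, for $j\ge1$, level $\ell_0-j$ is empty with probability at most $8\cdot2^{-jt/2}$.

We compare $\mathbb Ez=\sum_{\ell<w}\Pr[z>\ell]$ term by term in the two models.

For $\ell=\ell_0-j$ with $j\ge1$, both terms are within $C2^{-jt/2}$ of $1$. For $\ell\ge\ell_0+k$, both are at most $Np_\ell\le k2^{\ell_0-\ell}$.

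For each of the at most $k$ remaining levels, the term is within $C2^{-t/2}$ of the probability that levels $\ell_0,\dots,\ell$ are all occupied. Inclusion–exclusion writes this probability as a signed sum of at most $2^k$ terms. Each is the probability that a set of levels with total expected count $\mu\le k/10$ is empty. By the Bonferroni inequalities, $k$-independence determines each such probability to within $\mu^k/k!\le(e/10)^k$.

Since $2e/10<1$, the total difference is at most $C2^{-ck}$. $\square$

By Lemma 1, $Z/m$ has standard deviation $O(1/\sqrt m)$. So $k=O(\log m)$ makes the additional bias at most $1/\sqrt m$, whatever the value of $\delta$.
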